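# A short convergence proof for a viscosity implicit proximal point algorithm in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Chang, Yao, Wen and Wang for a viscosity implicit proximal point algorithm in a Hadamard space. The algorithm seeks a zero of a monotone operator with the range condition which is also a fixed point of an asymptotically nonexpansive mapping $T$ with constants $k_n$. We assume that such a point exists, that $d(T^nx,T^{n+1}x)\to0$ for each individual $x$, and that the viscosity parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $(k_n-1)/\alpha_n\to0$ and $\alpha_{n+1}/\alpha_n\to1$. The last condition is weaker than the original one. The proof averages a single inequality and minimizes strongly convex functions. It needs neither $\Delta$-convergence nor a demiclosedness principle.

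**MSC:** 47H09; 47J25; 47H05

**Keywords:** Hadamard space; Proximal point algorithm; Viscosity method; Asymptotically nonexpansive mapping; Barycenter

## 1 Introduction

Many problems of convex optimization ask for a point $x$ with $0\in Ax$, where $A$ is a monotone operator. The proximal point algorithm [1] looks for such a point by iterating the resolvent $J_\lambda$ of $A$. Even in Hilbert spaces it may fail to converge strongly [2]. The usual remedy is to pull each iterate towards a fixed anchor, as Halpern did [3], or towards its image under a contraction $f$, as in Moudafi's viscosity method [4].

In Hadamard spaces, monotone operators and their resolvents were studied by Khatibzadeh and Ranjbar [5]. Viscosity methods for an asymptotically nonexpansive mapping $T$ were treated by Wangkeeree et al. [6], and implicit ones by Pakkaranang et al. [7]. In 2018, Chang, Yao, Wen and Wang [8] combined the two problems in the algorithm

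$$x_{n+1}=\alpha_nf(J_\lambda x_n)\oplus(1-\alpha_n)T^n\big(\beta_nJ_\lambda x_n\oplus(1-\beta_n)J_\lambda x_{n+1}\big).\tag{1.1}$$

Related schemes were later studied by Xiong and Lan [9] and by Ogwo et al. [10].

Theorem 3.1 of [8] asserts that (1.1) converges strongly to a common solution. Its hypotheses are those of Theorem 3.1 below, except that it requires $|\alpha_n-\alpha_{n-1}|/\alpha_n^2\to0$ in place of the weaker $\alpha_{n+1}/\alpha_n\to1$. The argument in [8] constructs a Browder-type sequence $\{w_n\}$, estimates its increments, and studies its $\Delta$-cluster points.

Two details of that argument matter here. Asymptotic regularity of $T$ is called uniform in [8] but is defined pointwise, while formula (3.15) there applies it at moving points. Also, the estimate of $d(w_n,w_{n-1})$ omits the distance between $T^nJ_\lambda w_{n-1}$ and $T^{n-1}J_\lambda w_{n-1}$.

Our aim is a shorter proof that needs only the pointwise hypothesis. We reduce to a constant $f$, derive one inequality, average it, and check that the barycenter of the iterates is a common solution. If asymptotic regularity is uniform on bounded sets, the averaging and both lemmas devoted to it can be skipped (Remark 3.2).

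Several ideas are borrowed. The reduction to a constant $f$ is Suzuki's [11]; see [12] for hyperbolic spaces. Banach limits were applied to Halpern's iteration by Shioji and Takahashi [13] and, in CAT(0) spaces, by Saejung [14]. Obtaining fixed points as asymptotic centers goes back to Goebel and Kirk [15]. Lemma 2.3 is a variant of a lemma of Xu [16], who also used the condition $\alpha_{n+1}/\alpha_n\to1$. What we add is a mean adapted to the implicit step (Lemma 2.4) and a fixed point property of barycenters (Lemma 2.5).

## 2 Preliminaries on Hadamard spaces

A *Hadamard space* is a complete geodesic space $(X,d)$ in which

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\tag{2.1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic from $x$ to $y$ at distance $t\,d(x,y)$ from $x$. Put

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$

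We use three standard facts [17, 18].

- The metric is convex: $d((1-t)x\oplus ty,(1-t)x'\oplus ty')\le(1-t)d(x,x')+td(y,y')$.
- The Cauchy–Schwarz inequality holds: $\langle\overrightarrow{ab},\overrightarrow{xy}\rangle\le d(a,b)d(x,y)$.
- The nearest point projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. A point $c\in C$ equals $P_Cx$ if and only if $\langle\overrightarrow{cx},\overrightarrow{qc}\rangle\ge0$ for all $q\in C$.

A mapping $T:X\to X$ is *asymptotically nonexpansive* if $T^n$ is $k_n$-Lipschitz for all $n\ge1$, where $1\le k_n\to1$.

The dual space $X^*$ of [19] consists of classes $[t\overrightarrow{ab}]$, acting by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. Its zero is $[\overrightarrow{aa}]$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its *resolvent* is $J_\lambda x=\{z:[\lambda^{-1}\overrightarrow{zx}]\in Az\}$. The *range condition* says that $J_\lambda x\neq\emptyset$ for all $x\in X$ and $\lambda>0$.

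The first two lemmas are known [5, 17]. We include their proofs.

**Lemma 2.1.** *If $A$ is monotone and satisfies the range condition, then $J=J_\lambda$ is single-valued and nonexpansive, $\operatorname{Fix}(J)=A^{-1}(0)$, and*

$$d^2(Jx,p)+d^2(x,Jx)\le d^2(x,p)\qquad(x\in X,\ p\in A^{-1}(0)).\tag{2.2}$$

*Proof.* For $z\in Jx$ and $z'\in Jx'$, monotonicity gives $\langle\overrightarrow{zx},\overrightarrow{z'z}\rangle\ge\langle\overrightarrow{z'x'},\overrightarrow{z'z}\rangle$. Expanding both sides turns this into $d^2(z,z')\le\langle\overrightarrow{zz'},\overrightarrow{xx'}\rangle$. Hence $d(z,z')\le d(x,x')$ by Cauchy–Schwarz. By definition, $p\in Jp$ means $0\in Ap$. Taking $x'=z'=p$ gives (2.2). □

Call $g:X\to[0,\infty)$ *strongly convex* if it is continuous and satisfies (2.1) with $g$ in place of $d^2(\cdot,z)$.

**Lemma 2.2.** *A strongly convex function $g$ has a unique minimizer $c$, and*

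$$g(x)\ge g(c)+d^2(x,c)\qquad(x\in X).\tag{2.3}$$

*If $S:X\to X$ is continuous and $g\circ S^m\le\kappa_mg$ for all $m$, where $\kappa_m\to1$, then $Sc=c$.*

*Proof.* The midpoint inequality gives $\frac14d^2(x,y)\le\frac12(g(x)+g(y))-\inf g$. So a minimizing sequence converges to a minimizer $c$. From $g(c)\le g((1-t)c\oplus tx)$ we get $g(c)+(1-t)d^2(x,c)\le g(x)$, and $t\to0$ gives (2.3). Finally, $d^2(S^mc,c)\le(\kappa_m-1)g(c)\to0$, so $Sc=\lim S^{m+1}c=c$. □

**Lemma 2.3.** *Let $\theta_n\in(0,1]$ with $\sum\theta_n=\infty$. If real sequences $\{s_n\}$ and $\{c_n\}$ satisfy*

$$s_{n+1}\le(1-\theta_n)\max\{s_n,s_{n+1}\}+\theta_nc_n$$

*for large $n$, then $\limsup s_n\le\limsup c_n$.*

*Proof.* Let $c>\limsup c_n$ and $E_n=\max\{s_n-c,0\}$. For large $n$ we have $E_{n+1}\le(1-\theta_n)\max\{E_n,E_{n+1}\}$. This forces $E_{n+1}\le(1-\theta_n)E_n$, so $E_n\to0$. □

By a *mean* we understand a linear functional $\mu$ on $\ell^\infty$ such that $\mu(c_n)\le\limsup c_n$. It always acts on the index $n$. A mean preserves inequalities that hold for large $n$, and it agrees with the limit on convergent sequences. If $c_n\ge0$ and $\mu(c_n^2)=0$, then $\mu(c_n)=0$, since $c_n\le\delta+c_n^2/\delta$ for every $\delta>0$.

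Strong convexity is preserved by convex combinations and finite maxima. It is also preserved by means and upper limits of functions $d^2(\cdot,z)$ with $z$ in a bounded set, and by iterating these operations; the resulting functions are Lipschitz on bounded sets. In particular, for a bounded sequence $\{z_n\}$, the function $x\mapsto\mu(d^2(x,z_n))$ has a unique minimizer, called the *barycenter* of $\{z_n\}$.

**Lemma 2.4.** *Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$, and let $\rho_n\in[0,1]$. Suppose that bounded sequences $\{s_n\}$ and $\{\tau_n\}$ satisfy*

$$\rho_n(s_{n+1}-s_n)+\alpha_ns_{n+1}\le\alpha_n\tau_n$$

*for large $n$. Then there is a mean $\mu$ such that*

$$\limsup s_n\le\mu(\tau_n),\qquad\mu\big(\rho_n(c_{n+1}-c_n)\big)=0\quad\text{for all }c\in\ell^\infty.\tag{2.4}$$

*Proof.* Let $V$ be the subspace of sequences $v_n=\rho_n(c_{n+1}-c_n)$ with $c\in\ell^\infty$. For such $c$ and $v$, put $\sigma_n=s_n+\alpha_nc_n$. Since $\alpha_{n+1}-\alpha_n=o(\alpha_n)$,

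$$\rho_n(\sigma_{n+1}-\sigma_n)+\alpha_n\sigma_{n+1}\le\alpha_n(\tau_n+v_n+o(1)).$$

Lemma 2.3, with $\theta_n=\alpha_n/(\alpha_n+\rho_n)\ge\alpha_n/2$, gives $\limsup s_n=\limsup\sigma_n\le\limsup(\tau_n+v_n)$.

Hence the functional $N(a)=\inf_{v\in V}\limsup(a_n+v_n)$ satisfies $N(\tau)\ge\limsup s_n$. It is therefore finite on $\ell^\infty$, and it is sublinear. The Hahn–Banach theorem gives a linear $\mu\le N$ with $\mu(\tau)=N(\tau)$. As $N\le\limsup$ and $N\le0$ on $V$, this $\mu$ is a mean vanishing on $V$. □

The next lemma is the only place in the proof of Theorem 3.1 where asymptotic regularity enters. It is applied there to a single orbit.

**Lemma 2.5.** *Let $T$ be asymptotically nonexpansive, with $\operatorname{Fix}(T)\ne\emptyset$ and $d(T^jx,T^{j+1}x)\to0$ for each $x\in X$. Let $\mu$ be a mean and $\{z_n\}$ a bounded sequence such that*

$$\mu(\varphi(T^nz_n))=\mu(\varphi(z_n))\tag{2.5}$$

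*for every $\varphi:X\to\mathbb R$ that is Lipschitz on bounded sets. Then the barycenter $w$ of $\{z_n\}$ is fixed by $T$.*

*Proof.* Put $\psi(x)=\mu(d^2(x,z_n))$. The orbit $a_j=T^jw$ is bounded, and $r(x)=\limsup_jd^2(x,a_j)$ satisfies $r\circ T^m\le k_m^2r$. By Lemma 2.2, the minimizer $q$ of $r$ is fixed by $T$. We show that $\psi(q)\le\psi(w)$, which forces $w=q$.

Fix $t\in(0,1)$ and let $K=\sup k_m$. For integers $L\ge0$ define

$$h_L(x,z)=(1-t)d^2(x,q)+t\max_{0\le l\le L}d^2(x,T^lz).$$

The strongly convex function $h_L(\cdot,z)$ has a minimizer $b_L(z)$ and a minimum value $\varphi_L(z)$. Using (2.1) on the left and the choice $x=q$ on the right, we have

$$t(1-t)d^2(z,q)\le\varphi_0(z)\le\varphi_1(z)\le\dots\le K^2d^2(z,q).\tag{2.6}$$

Thus the points $b_L(z_n)$ lie in one bounded set, and $\Phi=\lim_L\mu(\varphi_L(z_n))$ is finite.

Each $\sqrt{h_L(x,\cdot)}$ is $K$-Lipschitz. Hence so is $\sqrt{\varphi_L}$, and (2.5) applies to $\varphi_L$. Moreover $h_L(T^mx,T^mz)\le k_m^2h_L(x,z)$, so $\varphi_L\circ T^m\le k_m^2\varphi_L$. For fixed $j$, taking $m=n-j$ gives

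$$\mu(\varphi_L(z_n))=\mu(\varphi_L(T^nz_n))\le\mu(\varphi_L(T^jz_n)).\tag{2.7}$$

If $M\ge j+L$, then $h_L(b_M(z),T^jz)\le\varphi_M(z)$. Evaluating $h_L(\cdot,T^jz)$ at $(1-t)b_M(z)\oplus ta_j$ therefore gives

$$\varphi_L(T^jz)+t(1-t)d^2(a_j,b_M(z))\le(1-t)\varphi_M(z)+th_L(a_j,T^jz).$$

Put $z=z_n$, apply $\mu$, use (2.7), and let $M\to\infty$. With $g(x)=\limsup_M\mu(d^2(x,b_M(z_n)))$, we obtain

$$\mu(\varphi_L(z_n))+t(1-t)g(a_j)\le(1-t)\Phi+t\,\mu(h_L(a_j,T^jz_n)).\tag{2.8}$$

Now let $j\to\infty$. The function $g$ is strongly convex, so (2.3) gives $g\ge d^2(\cdot,c)$ for some $c\in X$. Hence

$$\limsup_jg(a_j)\ge r(c)\ge r(q).$$

On the other hand, $d(a_j,T^{j+l}z_n)\le d(a_j,a_{j+l})+k_{j+l}d(w,z_n)$, and $d(a_j,a_{j+l})\to0$ for each $l\le L$. Hence

$$\limsup_j\mu(h_L(a_j,T^jz_n))\le(1-t)r(q)+t\psi(w).$$

The terms $t(1-t)r(q)$ cancel in (2.8), leaving $\mu(\varphi_L(z_n))\le(1-t)\Phi+t^2\psi(w)$. Letting $L\to\infty$ gives $\Phi\le t\psi(w)$. By (2.6), $(1-t)\psi(q)\le\psi(w)$, and $t\to0$ finishes the proof. □

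## 3 The main results

**Theorem 3.1.** *Let $X$ be a Hadamard space, $T:X\to X$ an asymptotically nonexpansive mapping with constants $k_n$, and $A:X\to2^{X^*}$ a monotone operator satisfying the range condition. Let $f:X\to X$ be a contraction with constant $\gamma\in(0,1)$, let $\lambda>0$, and let $\alpha_n,\beta_n\in(0,1)$. Assume that $\Gamma=\operatorname{Fix}(T)\cap A^{-1}(0)\neq\emptyset$ and that*

(i) $\alpha_n\to0$;

(ii) $\sum\alpha_n=\infty$;

(iii) $(k_n-1)/\alpha_n\to0$;

(iv) $\alpha_{n+1}/\alpha_n\to1$;

(v) $d(T^nx,T^{n+1}x)\to0$ *for each* $x\in X$.

*Then, for all large $n$, equation (1.1) determines $x_{n+1}$ uniquely from $x_n$. Every sequence satisfying (1.1) for all large $n$ converges strongly to the unique $p\in\Gamma$ such that*

$$\langle\overrightarrow{pf(p)},\overrightarrow{qp}\rangle\ge0\qquad\text{for all }q\in\Gamma.\tag{3.1}$$

Since $|\alpha_n-\alpha_{n-1}|/\alpha_n^2\to0$ implies (iv), this contains [8, Theorem 3.1].

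*Proof.* Write $J=J_\lambda$. The set $\Gamma$ is closed. For $a,b\in\Gamma$ and $t\in[0,1]$, the point $(1-t)a\oplus tb$ minimizes $(1-t)d^2(\cdot,a)+td^2(\cdot,b)$ by (2.1). By Lemma 2.2 it is fixed by $T$ and $J$, so $\Gamma$ is convex.

Condition (3.1) says that $p=P_\Gamma f(p)$. It has exactly one solution because $P_\Gamma\circ f$ is a contraction. Put $u=f(p)$.

(I) *We replace $f$ by the constant $u$.*

Let $S_n(x,y)=T^n(\beta_nJx\oplus(1-\beta_n)Jy)$. Then $S_n(p,p)=p$ and

$$d(S_n(x,y),S_n(x',y'))\le k_n\max\{d(x,x'),d(y,y')\}.$$

Put $\varepsilon=(1-\gamma)/2$. By (iii), there is $n_0$ such that

$$\gamma\alpha_n+(1-\alpha_n)k_n\le1-\varepsilon\alpha_n\qquad(n\ge n_0).$$

For these $n$, each map $y\mapsto\alpha_na\oplus(1-\alpha_n)S_n(x,y)$ is a contraction. This proves the unique solvability of (1.1). It also lets us define $\bar x_n=p$ for $n\le n_0$ and

$$\bar x_{n+1}=\alpha_nu\oplus(1-\alpha_n)S_n(\bar x_n,\bar x_{n+1})\qquad(n\ge n_0).$$

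Let $R_n=d(\bar x_n,p)$ and $D_n=d(x_n,\bar x_n)$. Note that $d(f(Jx_n),u)\le\gamma(D_n+R_n)$. For large $n$, convexity of the metric gives

$$\begin{aligned}R_{n+1}&\le(1-\varepsilon\alpha_n)\max\{R_n,R_{n+1}\}+\alpha_nd(u,p),\\ D_{n+1}&\le(1-\varepsilon\alpha_n)\max\{D_n,D_{n+1}\}+\alpha_n\gamma R_n.\end{aligned}$$

By Lemma 2.3, $\{\bar x_n\}$ is bounded and $\limsup D_n\le(\gamma/\varepsilon)\limsup R_n$. So it suffices to prove that $\bar x_n\to p$.

(II) *We derive the basic inequality.*

Define the bounded sequences

$$y_n=J\bar x_n,\qquad z_n=\beta_ny_n\oplus(1-\beta_n)y_{n+1},\qquad v_n=T^nz_n,\qquad s_n=d^2(y_n,p).$$

For $n\ge n_0$ we have $d(\bar x_{n+1},v_n)=\alpha_nd(u,v_n)\to0$. It is now enough to prove that $s_n\to0$, since then $y_n$, $z_n$, $v_n$ and $\bar x_{n+1}$ tend to $p$ in turn.

Put

$$\tau_n=d^2(u,p)-(1-\alpha_n)d^2(u,v_n)+\frac{k_n^2-1}{\alpha_n}d^2(z_n,p).$$

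By (i) and (iii), $\tau_n=d^2(u,p)-d^2(u,v_n)+o(1)$. From (2.2), (2.1) and $d(v_n,p)\le k_nd(z_n,p)$ we get

$$\begin{aligned}s_{n+1}+d^2(\bar x_{n+1},y_{n+1})&\le d^2(\bar x_{n+1},p)\le\alpha_n\tau_n+(1-\alpha_n)d^2(z_n,p),\\ d^2(z_n,p)&\le\beta_ns_n+(1-\beta_n)s_{n+1}-\beta_n(1-\beta_n)d^2(y_n,y_{n+1}).\end{aligned}$$

Together these give

$$\rho_n(s_{n+1}-s_n)+\alpha_ns_{n+1}+e_n\le\alpha_n\tau_n,\tag{3.2}$$

where $\rho_n=(1-\alpha_n)\beta_n$ and $e_n=d^2(\bar x_{n+1},y_{n+1})+\rho_n(1-\beta_n)d^2(y_n,y_{n+1})$.

(III) *We average the inequality.*

By (3.2) and Lemma 2.4, there is a mean $\mu$ satisfying (2.4). Applying it to (3.2) gives $\mu(e_n)=0$. Hence

$$\mu\big(d(\bar x_{n+1},y_{n+1})\big)=0,\qquad\mu\big(\beta_n(1-\beta_n)d(y_n,y_{n+1})\big)=0.\tag{3.3}$$

Let $\varphi$ be Lipschitz on bounded sets. Then

$$\begin{aligned}\mu(\varphi(v_n))&=\mu(\varphi(\bar x_{n+1}))=\mu(\varphi(y_{n+1}))\\&=\mu\big(\beta_n\varphi(y_n)+(1-\beta_n)\varphi(y_{n+1})\big)=\mu(\varphi(z_n)).\end{aligned}\tag{3.4}$$

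The first equality uses $d(\bar x_{n+1},v_n)\to0$, and the second uses (3.3). The third follows from (2.4), since $\rho_n-\beta_n\to0$. The fourth follows from (3.3) and

$$|\varphi(z_n)-\beta_n\varphi(y_n)-(1-\beta_n)\varphi(y_{n+1})|\le2C\beta_n(1-\beta_n)d(y_n,y_{n+1}),$$

where $C$ is a Lipschitz constant of $\varphi$ on a ball containing all the points involved.

(IV) *We show that the barycenter lies in $\Gamma$, and conclude.*

Let $w$ be the minimizer of $\psi(x)=\mu(d^2(x,z_n))$. By (3.4) and Lemma 2.5, $Tw=w$. Again by (3.4),

$$\psi(Jx)=\mu(d^2(Jx,J\bar x_{n+1}))\le\mu(d^2(x,\bar x_{n+1}))=\psi(x),$$

so $Jw=w$ by Lemma 2.2. Thus $w\in\Gamma$. Now (2.4), (3.4) and (2.3) give

$$\limsup s_n\le\mu(\tau_n)=d^2(u,p)-\psi(u)\le d^2(u,p)-d^2(u,w)\le0,$$

because $p$ is the point of $\Gamma$ nearest to $u$. Hence $s_n\to0$, and the theorem is proved. □

**Remark 3.2.** Suppose that (v) holds uniformly on bounded sets. Then (iv) can be dropped, and the following argument replaces steps (III) and (IV) together with Lemmas 2.4 and 2.5. The choice of subsequence is in the spirit of Maingé [20] and of Saejung and Yotkaew [21].

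By (3.2) and Lemma 2.3 with $\theta_n=\alpha_n/(\alpha_n+\rho_n)$,

$$0\le\limsup s_n\le\limsup(\tau_n-e_n/\alpha_n).$$

Choose indices $n_i$ that realize the last upper limit and along which $d(u,v_{n_i})$ converges. Since $\{\tau_n\}$ is bounded, $e_{n_i}\to0$. Uniformity gives $d(v_n,T^mv_n)\to0$ for each $m$.

Consequently, $\psi(x)=\limsup_id^2(x,v_{n_i})$ is unchanged when $v_{n_i}$ is replaced by $\bar x_{n_i+1}$, $J\bar x_{n_i+1}$ or $T^mv_{n_i}$. Therefore $\psi\circ J\le\psi$ and $\psi\circ T^m\le k_m^2\psi$. By Lemma 2.2, the minimizer $w$ of $\psi$ lies in $\Gamma$, and again

$$\limsup s_n\le d^2(u,p)-\psi(u)\le d^2(u,p)-d^2(u,w)\le0.$$

## References

1. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
2. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
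3. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
4. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
5. Khatibzadeh, H., Ranjbar, S.: Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces. J. Aust. Math. Soc. **103**, 70–90 (2017)
6. Wangkeeree, R., Boonkong, U., Preechasilp, P.: Viscosity approximation methods for asymptotically nonexpansive mapping in CAT(0) spaces. Fixed Point Theory Appl. **2015**, Article ID 23 (2015)
7. Pakkaranang, N., Kumam, P., Cho, Y.J., Saipara, P., Padcharoen, A., Khaofong, C.: Strong convergence of modified viscosity implicit approximation methods for asymptotically nonexpansive mappings in complete CAT(0) spaces. J. Math. Comput. Sci. **17**, 345–354 (2017)
8. Chang, S.-S., Yao, J.-C., Wen, C.-F., Wang, L.: A modified viscosity implicit-type proximal point algorithm for monotone inclusions and asymptotically nonexpansive mappings in Hadamard spaces. J. Inequal. Appl. (2018), doi:10.1186/s13660-018-1825-5
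9. Xiong, T.-J., Lan, H.-Y.: General modified viscosity implicit rules for generalized asymptotically nonexpansive mappings in complete CAT(0) spaces. J. Inequal. Appl. **2019**, Article ID 176 (2019)
10. Ogwo, G.N., Izuchukwu, C., Aremu, K.O., Mewomo, O.T.: A viscosity iterative algorithm for a family of monotone inclusion problems in an Hadamard space. Bull. Belg. Math. Soc. Simon Stevin **27**, 127–152 (2020)
11. Suzuki, T.: Moudafi's viscosity approximations with Meir–Keeler contractions. J. Math. Anal. Appl. **325**, 342–352 (2007)
12. Kohlenbach, U., Pinto, P.: Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981 (2021)
13. Shioji, N., Takahashi, W.: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641–3645 (1997)
14. Saejung, S.: Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. **2010**, Article ID 471781 (2010)
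15. Goebel, K., Kirk, W.A.: A fixed point theorem for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **35**, 171–174 (1972)
16. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
17. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
18. Berg, I.D., Nikolaev, I.G.: Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedic. **133**, 195–218 (2008)
19. Ahmadi Kakavandi, B., Amini, M.: Duality and subdifferential for convex functions on complete CAT(0) metric spaces. Nonlinear Anal. **73**, 3450–3455 (2010)
20. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
21. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
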